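# Revisions of an Estimated Structural Break Point in Linear Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This study counts the different break dates that an estimator reports when the sample period is changed. Suppose the weighted least-squares estimator of Baek (2018) is recomputed after each of $T$ observations. If the break is small or absent, it reports about $(\pi^2/4)\log T$ different dates, for every continuous error distribution with finite variance. With Gaussian errors, no estimator that locates all detectable breaks attains a smaller order, and least squares reports $T/(\log T)^{1+o(1)}$ dates on average. Trimming the search range gives order $\sqrt T$, whatever the weight. When both ends of a regression sample may be moved, Baek's estimator yields a stochastically bounded number of dates if and only if a single coefficient is allowed to break. In the Gaussian mean-shift model, a symmetric weight $\omega$ has this property if and only if $\omega(\rho)^2\log(1/\rho)\to0$ as $\rho\to0$.

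## 1 Introduction

An estimated break date is usually interpreted by matching it with a historical event. The sample period, however, is partly arbitrary: new data arrive, and researchers choose different starting dates. The interpretation is credible only if such choices lead to few different estimates.

The theory of break point estimation concentrates on one sample at a time. Bai (1997) derives the limit distribution of the least-squares (LS) estimator under large breaks. Under the small breaks of Elliott and Müller (2007), this estimator has additional modes at the ends of the sample (Jiang, Wang and Yu 2018). Casini and Perron (2018) respond with a Laplace-type estimator. Baek (2018) multiplies the LS objective by a weight that vanishes at the ends, and Tayanagi and Kurozumi (2023) extend this approach to two breaks. For a mean shift, Baek's estimators are weighted cumulative sum estimators, whose single-sample theory is found in Csörgő and Horváth (1997) and Ferger (2001).

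Baek's main empirical argument is of another kind. Table 4 of that paper re-estimates a break in U.S. output growth on 54 nested samples and lists the dates obtained. For a break in the intercept, LS gives five dates and the weighted estimator gives one. No theory accompanies this count. How many different dates should an estimator be expected to report, and what determines the number?

This study answers the question for small or absent breaks. The main result is a universal law for Baek's representative weight: without a break, date $k$ is reported at some sample size with probability asymptotic to $\pi^2/(4k)$. The resulting logarithmic count has the best possible order, whereas the LS count is nearly linear. I also identify three features on which the stability depends: the absence of trimming, the number of breaking coefficients, and the rate at which the weight vanishes.

The closest work I know concerns computation. Romano et al. (2023) and Pishchagina et al. (2023) show that the candidate dates at a given sample size are vertices of a convex hull, and that there are few of them. I use their observation in two upper bounds. It does not determine the cumulative count, since every date is a vertex when it enters the sample. In probability theory, Groeneboom (2011) counts the maximizers of a Brownian path as a deterministic slope varies, and Pitman and Tang (2018) study the minimizer in a moving window. In the present problem the horizon and the estimated slope move together, and maxima compete with minima.

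Section 2 treats a mean shift in an expanding sample. Section 3 considers regressions and lets both ends of the sample vary. Section 4 characterizes the stable weights, and Section 5 concludes. Appendix A evaluates the constant, and Appendix B contains the proofs.

## 2 Revisions of the Break Point Estimator

Consider the model
$$y_t=\mu+\delta\,\mathbf 1\{t>k_0\}+\varepsilon_t,\qquad t=1,2,\dots \tag{1}$$

**Assumption 1.** The errors are i.i.d. with mean zero, finite variance and a continuous distribution function.

Let $S_k=y_1+\dots+y_k$ and $U_n(k)=S_k-(k/n)S_n$. On the first $n$ observations, Baek's estimator with weight $\omega$ is
$$\hat k_n=\arg\max_{1\le k<n}\frac{|U_n(k)|}{h(k/n)},\qquad h(\rho)=\frac{(\rho(1-\rho))^{1/2}}{\omega(\rho)}. \tag{2}$$
LS corresponds to $\omega\equiv1$. The representative weight is $\omega(\rho)=(\rho(1-\rho))^{1/2}$, for which $h\equiv1$. Trimming by $\alpha\in(0,1/2)$ restricts the search to $\alpha n\le k\le(1-\alpha)n$; samples too short to contain such a $k$ are skipped. There is no trimming unless stated, and ties go to the earliest date. Define
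$$N_T=\#\{\hat k_n:n\le T\},\qquad p_k=P(\hat k_n=k\text{ for some }n).$$

**Theorem 1.** *Let Assumption 1 hold with $\delta=0$, and use the representative weight. Then*
$$kp_k\longrightarrow\frac{\pi^2}{4},\qquad E\left|\frac{N_T}{\log T}-\frac{\pi^2}{4}\right|\longrightarrow0 .$$

Thus each doubling of the sample adds about $1.7$ dates in the long run. Corollary 1 below extends the law to small breaks.

The event defining $p_k$ involves infinitely many samples, but it essentially reduces to one ruin problem. The first $k$ observations determine the largest slope $A_k$ for which $S_j-A_kj$ attains its absolute maximum over $j\le k$ at $j=k$, with a positive sign. Up to a negligible overshoot, date $k$ is later reported with that sign exactly when this detrended walk returns to zero before rising higher. The past and the future each contribute a factor of order $k^{-1/2}$. Both factors depend on the error distribution, but the dependence cancels in their product.

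The logarithmic order cannot be improved without giving up detectable breaks.

**Proposition 1.** *Let $\mu=0$ and let the errors be i.i.d. $N(0,1)$. Suppose an estimator $\tilde k_n$ satisfies $\tilde k_n/n\to1/2$ in probability whenever $k_0=[n/2]$ and $\sqrt n\,\delta_n\to\infty$. Then, under $\delta=0$, $E\#\{\tilde k_n:n\le T\}\ge c\log T$ for some $c>0$ and all large $T$.*

The representative estimator satisfies this hypothesis, because the noise in $U_n$ is uniformly $O_p(\sqrt n)$. The usual alternatives are far from the bound.

**Theorem 2.** *Let Assumption 1 hold with $\delta=0$.*

*(i) Trim by $\alpha$, and let $\omega$ be positive and Lipschitz on $[\alpha,1-\alpha]$. Then $c\sqrt T\le EN_T\le C\sqrt T$ for some $0<c<C$ and all large $T$. Moreover, for each $\lambda\in(0,1)$ there is $c'>0$ such that, for large $T$, the samples $\lambda T\le n\le T$ alone give at least $c'\sqrt T$ dates with probability at least $c'$.*

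*(ii) For untrimmed LS with Gaussian errors, $EN_T=T/(\log T)^{1+o(1)}$.*

In both cases the estimate can sit at a moving edge of the search range and collect new dates as the edge advances. Trimming therefore improves the order for LS and worsens it for the representative weight. This supports Baek's advice to trim as little as possible.

## 3 Partial Break with Multiple Regressors

Let $x_t\in\mathbb R^p$ and $z_t=R'x_t\in\mathbb R^q$, where $R$ has rank $q$. Consider
$$y_t=x_t'\beta+z_t'\delta_T\mathbf 1\{t>k_0\}+\varepsilon_t,\qquad \delta_T=d/\sqrt T,\quad k_0=[\rho_0T], \tag{3}$$
for $t\le T$, with $\rho_0\in(0,1)$ and $d\in\mathbb R^q$ fixed. The value $d=0$ is allowed.

**Assumption 2.** The pairs $(x_t,\varepsilon_t)$ are i.i.d., $Ex_t\varepsilon_t=0$, and $E\|x_t\|^2(1+\varepsilon_t^2)<\infty$. The matrices $Ex_tx_t'$ and $\Xi=Ez_tz_t'\varepsilon_t^2$ are positive definite.

Baek's representative weight matrix is proportional to $Z_k'MZ_k$, where $Z_k$ contains the post-break values of $z_t$ and $M$ annihilates the regressors. The objective is then proportional to $\|Z_k'MY\|^2$. On the sub-sample $i<t\le n$, the estimator is therefore
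$$\hat k_{i,n}=\arg\max_{i<k<n}\|U_{i,n}(k)\|,\qquad U_{i,n}(k)=\sum_{t=i+1}^kz_t(y_t-x_t'\hat\beta_{i,n}), \tag{4}$$
where $\hat\beta_{i,n}$ is the no-break LS estimate. Fix $\lambda\in(0,1)$ and let
$$D_T=\#\{\hat k_{i,n}:0\le i<n\le T,\ n-i\ge\lambda T\}.$$
This is the number of dates a researcher could obtain by choosing the sample period.

**Theorem 3.** *Let Assumption 2 hold in model (3).*

*(i) If $q=1$, then $D_T=O_p(1)$.*

*(ii) If $q\ge2$, then $D_T\to\infty$ in probability, even with $i$ fixed at zero. However, $D_T=O_p((\log T)^{q(p+1)})$.*

With one breaking coefficient, sub-samples numbering of order $T^2$ share a bounded list of dates. Changing the sample only tilts the objective, and a small tilt rarely moves the maximum of a rough path. With several breaking coefficients, the estimated direction of the break also rotates. That perturbation is as rough as the path itself.

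In model (1), $N_{k_0}\le N_T\le N_{k_0}+D_T$ when $\lambda=\rho_0$, and the break does not affect $N_{k_0}$. Theorems 1 and 3 give the following.

**Corollary 1.** *Let Assumption 1 hold with $\delta=d/\sqrt T$ and $k_0=[\rho_0T]$. For the representative weight, $N_T/\log T\to\pi^2/4$ in probability.*

## 4 Choice of the Weight Function

Return to model (1), and define $D_T$ by applying (2) to each sub-sample.

**Theorem 4.** *Let the errors be i.i.d. Gaussian, with $\delta=d/\sqrt T$ and $k_0=[\rho_0T]$. Let $\omega$ be positive and locally Lipschitz on $(0,1)$, with $\omega(\rho)=\omega(1-\rho)$. Then*
$$D_T=O_p(1)\quad\Longleftrightarrow\quad\lim_{\rho\downarrow0}\omega(\rho)^2\log(1/\rho)=0 .$$

Every weight $(\rho(1-\rho))^\gamma$ with $\gamma>0$ is stable in this sense. The weight $[-\log(\rho(1-\rho))]^{-1/2}$ is not. Yet it satisfies Baek's consistency condition $|\omega'/\omega|<1/(2\rho(1-\rho))$, and by the law of the iterated logarithm it keeps the estimate away from the ends of any single sample. Stability is more demanding because some sample ends just after an exceptional run of errors. The size of such runs is given by Lévy's modulus of continuity, which plays a similar role in the epidemic tests of Račkauskas and Suquet (2004).

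## 5 Conclusion

Sensitivity to the sample period separates break point estimators by orders of magnitude. The representative weight reports $(\pi^2/4)\log T$ dates, trimmed estimators report order $\sqrt T$, and LS reports almost a linear number. These results are asymptotic, and I have not examined their accuracy by simulation. They assume independent observations, so they do not cover the autoregression in Baek's application. Serial dependence, large breaks, and the exact order of $D_T$ for $q\ge2$ are left open.

## Appendix A

Let $\phi$ be the standard normal density. For $m>0$, define
$$g(m)=m\sum_{j\ge0}(-1)^j(2j+1)e^{-2j(j+1)m^2},\qquad \ell(s,m)=\frac{2s}{1-e^{-2sm}},$$
with $\ell(0,m)=1/m$. Jacobi's identity gives $g(m)=m\prod_{j\ge1}(1-e^{-4jm^2})^3$, so $g$ is positive and increasing.

**Lemma A.1.** $\displaystyle I:=\int_0^\infty\!\!\int_{\mathbb R}\phi(s+m)\,g'(m)\,\ell(s,m)\,ds\,dm=\pi^2/8.$

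*Proof.* The integrand equals $\phi(s)e^{-m^2/2}g'(m)\,s/\sinh(sm)$, which is nonnegative and even in $s$. Substituting $z=sm$ gives
$$I=2\int_0^\infty\frac{F(z)}{\sinh z}\,dz,\qquad F(z)=\int_0^\infty\frac z{m^2}\,\phi(z/m)\,e^{-m^2/2}g'(m)\,dm .$$
With $r=2j+1$,
$$e^{-m^2/2}g'(m)=\sum_{j\ge0}(-1)^jr\,[1-(r^2-1)m^2]\,e^{-r^2m^2/2}.$$
The integrals of $z\phi(z/m)e^{-r^2m^2/2}$ against $m^{-2}dm$ and $dm$ are $e^{-rz}/2$ and $ze^{-rz}/(2r)$. They decay geometrically in $r$, which justifies termwise integration. Since $\sum_j(-1)^je^{-rz}=1/(2\cosh z)$,
$$F(z)=\frac12\sum_{j\ge0}(-1)^j[r-(r^2-1)z]e^{-rz}=\frac{\sinh z}{4\cosh^2z}+\frac{z}{2\cosh^3z}.$$
Therefore
$$I=\int_0^\infty\left(\frac1{2\cosh^2z}+\frac{2z}{\sinh2z}-\frac{z\sinh z}{\cosh^3z}\right)dz=\frac12+\frac{\pi^2}8-\frac12.\qquad\square$$

## Appendix B

In model (1) without a break, normalize $\mu=0$ and $E\varepsilon_t^2=1$. Then $S_j$ is a centered random walk, with filtration $\mathcal F_j$. The constants $c$ and $C$ may change between lines. I use four known results.

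**(F1)** Under Assumption 1, $(\pi n/2)^{1/2}P(\pm S_j\ge0,\ j\le n)\to\kappa_\pm$, where $\kappa_+\kappa_-=1/2$ (Feller 1971, XII.7 and XVIII.5). Given either event, $|S_n|/\sqrt n$ converges in law to a Rayleigh variable $\mathcal R$, which has mean $(\pi/2)^{1/2}$ (Bolthausen 1976).

**(F2)** For any random walk $X$ and $|z|<1$, $\sum_{n\ge0}z^nP(X_j\le0,\ j\le n)=\exp\sum_{r\ge1}z^rP(X_r\le0)/r$ (Feller 1971, XII.7).

**(F3)** $\sup_xP(|S_r-x|\le L)\le C(1+L)/\sqrt r$ (Petrov 1995, Chapter 2).

**(F4)** The convex hull of an $n$-step walk with i.i.d. steps in $\mathbb R^D$ has $O((\log n)^{D-1})$ vertices on average. Kabluchko et al. (2017, Theorem 1.2 and Remark 1.4) give a distribution-free formula of this order, valid when the steps have a density. The bound extends to all steps by adding small Gaussian noise and using Fatou's lemma, since the number of vertices is lower semicontinuous.

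### Proof of Theorem 1

Define
$$\tau_a=\min\{j\ge1:S_j>aj\},\qquad\Lambda(a,M)=P(S_j-aj\le-M\text{ for some }j<\tau_a).$$
The function $\Lambda$ increases in $a$ and decreases in $M$. The next two lemmas are proved after the theorem.

**Lemma A.2.** *(i) Let $(\zeta_t,\xi_t)$ be i.i.d., with $E\zeta_t=0$, $0<E\zeta_t^2<\infty$, $\xi_t\ge0$ and $E\xi_t<\infty$. For $a\ge0$,*
$$P\Big(\sum_{t\le j}(\zeta_t-a\xi_t)\le0,\ j\le n\Big)\le C\big(a+(n+1)^{-1/2}\big).$$
*(ii) For $a\ge0$, $E\max_{j\le n\wedge\tau_a}S_j^2\le C(an+\sqrt n)$.*

*(iii) $\Lambda(a,M)\le C(a^++1/M)$. If $a<0$, also $\Lambda(a,M)\le C(1+1/|a|)/M^2$.*

**Lemma A.3.** *(i) Locally uniformly on $\mathbb R\times(0,\infty)$, $\sqrt k\,\Lambda(s/\sqrt k,m\sqrt k)\to\kappa_-\ell(s,m)$.*

*(ii) Let $Y_j=S_j/\sqrt k-sj/k$. For continuous $f$ with compact support in $(0,\infty)$,*
$$\sqrt k\,E[f(Y_k);\ 0\le Y_j\le2Y_k,\ j\le k]\to2\kappa_+\int f(m)\phi(s+m)g(m)\,dm .$$

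*Step 1: reduction to a ruin problem.* If $\hat k_n=k$ and $U_n(k)>0$, then $\varepsilon_k\ge\varepsilon_{k+1}$. A negative sign gives the reverse inequality. Thus $p_k=p_k^++p_k^-$, according to the sign. Replacing $S$ by $-S$ exchanges the two terms, so it suffices to treat $p_k^+$.

The inequalities $S_k-ak\ge|S_j-aj|$, $0\le j\le k$, hold exactly when $a\le A_k$, where
$$A_k=\min_{0\le j<k}\min\left\{\frac{S_k-S_j}{k-j},\ \frac{S_k+S_j}{k+j}\right\}. \tag{A.1}$$
Put $M_k=S_k-A_kk$, which is almost surely positive for $k\ge2$. Suppose $\hat k_n=k$ with a positive sign. Then $S_n/n\le A_k$, and $S_j-S_k\le(j-k)S_n/n\le(j-k)A_k$ for $k<j\le n$. So, after time $k$, the walk $S_j-A_kj$ reaches $(-\infty,0]$ before exceeding $M_k$. Hence
$$p_k^+\le E\Lambda(A_k,M_k). \tag{A.2}$$

*Step 2: the law of the past.* Let $s_k=\sqrt kA_k$ and $m_k=M_k/\sqrt k$, so that $s_k+m_k=S_k/\sqrt k$. Let $\nu_k$ be $\sqrt k$ times the law of $(s_k,m_k)$. Reversing the first $k$ errors turns $\{s_k\ge s\}$ into the event in Lemma A.3(ii). For continuous $f$ with compact support in $(s,\infty)$, it follows that
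$$\sqrt k\,E[f(s_k+m_k);\ s_k\ge s]\to2\kappa_+\int f(v)\phi(v)g(v-s)\,dv .$$
Taking differences in $s$ shows that $\nu_k$ converges vaguely on $\mathbb R\times(0,\infty)$ to
$$\nu(ds,dm)=2\kappa_+\phi(s+m)g'(m)\,ds\,dm .$$

*Step 3: uniform integrability.* Put $\bar m=m+k^{-1/2}$. For $x\ge1$ and $k\ge16$,
$$\int_{s\ge-x}\big(1+(s+m)^2+\bar m^{-3}\big)\,d\nu_k\le Cx. \tag{A.3}$$
The first two terms are bounded by Lemma A.2(i)–(ii), applied to the negative of the reversed walk. For the third, let $r=[k/16]$. If $m_k\le\epsilon$, each of the four variables
$$S_{2ir}-2S_{(2i-1)r}+S_{(2i-2)r},\qquad i=1,\dots,4,$$
is at most $4\epsilon\sqrt k$ in absolute value. They are independent of one another and of the last $[k/2]$ errors. Apply (F3) to them and Lemma A.2(i) to those errors. This gives $\nu_k(s\ge-x,\ \bar m\le\epsilon)\le Cx\epsilon^4$, the set being empty if $\epsilon<k^{-1/2}$. Integration proves (A.3).

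Write $\Lambda_k(s,m)=\sqrt k\,\Lambda(s/\sqrt k,m\sqrt k)$. Lemma A.2(iii) and $\Lambda\le1$ give $\Lambda_k\le C(s^++1/\bar m)$, where $s^+\le|s+m|$. By (A.3), the restrictions of $\nu_k$ to $\{s\ge-x\}$ are asymptotically tight, and $\Lambda_k$ is bounded in $L^2$ under them.

It remains to bound the contribution of a shell $-2x\le s<-x$ to $\int\Lambda_k\,d\nu_k$. Where $s+m\ge-x/2$, we have $m\ge x/2$. The second bound of Lemma A.2(iii) limits the contribution of this part to
$$Ck\,\min(1,x/\sqrt k)\,\frac{1+\sqrt k/x}{x^2k}\le Cx^{-2}.$$
The part where $s+m<-x/2$ has $\nu_k$-mass at most $C/x$ by (A.3), and there $\Lambda_k\le C/\bar m$. By Hölder's inequality it contributes at most $Cx^{-2/3}x^{1/3}$. Both bounds are summable over dyadic $x$.

Step 2, Lemma A.3(i) and $2\kappa_+\kappa_-=1$ now yield
$$kE\Lambda(A_k,M_k)=\int\Lambda_k\,d\nu_k\longrightarrow\kappa_-\int\ell\,d\nu=I .$$
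By (A.2), $\limsup kp_k^+\le I$.

*Step 4: the lower bound.* Fix $K\ge2$; constants may now depend on $K$. Set $b=A_k-1/(K\sqrt k)$. Let $k+\sigma$ be the first time after $k$ at which $S_j-bj$ leaves $(0,S_k-bk]$. Let $E_k$ be the event that $(s_k,m_k)\in[-K,K]\times[1/K,K]$ and the exit is downward. Then
$$kP(E_k)\to I_K:=\kappa_-\int_{[-K,K]\times[1/K,K]}\ell(s-1/K,m+1/K)\,d\nu ,$$
and $\liminf_KI_K\ge I$ by Fatou's lemma.

The rectangle has probability $O(k^{-1/2})$. On it, Lemma A.2(i) gives $P(\sigma>n\mid\mathcal F_k)\le C(n+1)^{-1/2}$ for $n\le k$. By the central limit theorem, each further $k$ steps produce an exit with conditional probability at least $c$. Thus
$$E(\sigma\mid\mathcal F_k)\le C\sqrt k,\qquad P(\sigma>Jk\mid\mathcal F_k)\le Ce^{-cJ}/\sqrt k\quad(J\ge1).$$
Finite variance gives $P(|\varepsilon_1|>\sqrt k/(2K))=o(1/k)$. So an error this large occurs among the $\sigma$ steps with conditional probability $o(k^{-1/2})$. Let $E_k'$ be the part of $E_k$ where there is no such error and $\sigma\le Jk$. Then
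$$kP(E_k\setminus E_k')\le Ce^{-cJ}+o(1). \tag{A.4}$$

On $E_k'$, let $n\le k+\sigma$ be the first time after $k$ with $S_n\le A_kn$. For large $k$, $S_n-A_kn>\varepsilon_n-A_k\ge-\sqrt k/K$. Hence $a=S_n/n$ lies in $[b,A_k]$. Because $a\le A_k$, we have $|U_n(j)|\le U_n(k)$ for $j\le k$, and $U_n(j)>0$ for $k<j<n$. Because $a\ge b$, we also have $U_n(j)\le U_n(k)$ for $k<j<n$. Ties have probability zero, so $\hat k_n=k$, with $n\le(J+1)k$.

Letting $J\to\infty$ and then $K\to\infty$ gives $kp_k^+\to I$. By Lemma A.1, $kp_k\to\pi^2/4$.

*Step 5: the law of large numbers.* Let $H_i$ and $H_i'$ count the dates $k\in(L,2L]$, $L=2^i$, at which $E_k$ and $E_k'$ occur.

First, every moment of $H_i$ is bounded in $i$. On $E_k$, the interval $[b,A_k]$ contains one of $O(K^2)$ fixed multiples of $1/(2K\sqrt L)$. Between two counted dates that share such a slope $a$, the walk $S_j-aj$ falls by at least $\sqrt L/K$. Each fall contains one of the successive stopping times at which this walk has moved by $\sqrt L/(2K)$. The gaps between those times are i.i.d., and by Kolmogorov's inequality they exceed $cL$ with probability at least $1/2$. Their number in $(L,2L]$ therefore has bounded moments.

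Second, if $k\to\infty$ and $r/k\to0$, then
$$kP(E_k\mid\mathcal F_r)\to I_K\quad\text{in }L^2. \tag{A.5}$$
To see this, put $w=(rk)^{1/4}$. The event $\max_{j\le r}|S_j|\le w$ has probability tending to one. By (A.1), exchanging two initial segments in this event changes $A_k$ by at most $8w/k$ and $M_k$ by at most $10w$. It thus changes $(s_k,m_k)$ by $o(1)$. Also, $\sqrt kP(s_k\ge-x\mid\mathcal F_r)\le Cx$, by Lemma A.2(i) applied to the last $[k/2]$ errors. For continuous $f$ with compact support, $\sqrt kE[f(s_k,m_k)\mid\mathcal F_r]$ is therefore bounded, and it varies by $o(1)$ over this event. So it converges in $L^2$ to $\int f\,d\nu$. Lemma A.3(i) and approximation of the rectangle by continuous functions give (A.5).

Now $H_i'$ is $\mathcal F_{2(J+1)L}$-measurable. By (A.4) and the moment bound, it is close to $H_i$ in $L^2$ when $J$ and $i$ are large. Hence (A.5) implies $\operatorname{Cov}(H_i,H_j)\to0$ as $i\to\infty$ and $j-i\to\infty$. It follows that $n^{-1}\sum_{i\le n}H_i\to I_K\log2$ in $L^2$.

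The dates counted by $H_i'$ are reported by time $T$ if $(J+1)2^{i+1}\le T$. Using both signs, and letting $J\to\infty$ and then $K\to\infty$, we obtain $E(2I-N_T/\log T)^+\to0$. Finally, $EN_T\le\sum_{k<T}p_k=(2I+o(1))\log T$. These two facts give convergence in $L^1$. $\square$

### Proof of Lemma A.2

Let $X$ be the walk in (i), and let $u_n(a)$ be the probability there. Reversal gives $u_j(a)=P(X_j=\min_{i\le j}X_i)$. Choose $c>0$ with $P(\zeta_1\le-2c)\ge c$. A step of at most $-c$, taken from the running minimum, lowers that minimum by at least $c$. Hence
$$c^2\sum_{j=0}^nu_j(a)\le E\Big|\min_{j\le n+1}X_j\Big|. \tag{A.6}$$
By Doob's inequality, the right side is at most $C(\sqrt{n+1}+a(n+1))$. Since $u_j(a)$ decreases in $j$, (i) follows.

From now on take $\zeta_t=\varepsilon_t$ and $\xi_t=1$, so that $u_n(a)=P(\tau_a>n)$. Doob's inequality and Wald's identity bound the expectation in (ii) by $4E(n\wedge\tau_a)=4\sum_{j<n}u_j(a)$. This proves (ii).

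For (iii) with $a\ge0$, put $n=[\min(M^2,M/(2a))]$. The event defining $\Lambda$ requires either $\tau_a>n$ or $\max_{j\le n\wedge\tau_a}|S_j|\ge M/2$. By (i) and (ii), each has probability at most $C(a+1/M)$. Monotonicity extends the first bound to $a<0$.

For $-c\le a<0$, (A.6) still holds. Its right side is at most $1/(2|a|)$, by Kingman's (1962) bound on the expected supremum of a walk with unit variance and drift $-|a|$. With monotonicity, this gives $E\tau_a\le C(1+1/|a|)$ for all $a<0$. The event defining $\Lambda$ now requires $S_j\le-M$ for some $j\le\tau_a$, so $\Lambda(a,M)\le E\tau_a/M^2$. $\square$

### Proof of Lemma A.3

Fix $s$ and a small $\eta>0$, and put $a=s/\sqrt k$ and $n=[\eta k]$. Let $\Delta$ be the difference of the nested events $\{\tau_a>n\}$ and $\{\tau_0>n\}$. For a power series $G$ with nonnegative coefficients, $e^G-1\le Ge^G$ coefficientwise. Thus (F2) gives
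$$P(\Delta)\le\sum_{r=1}^n r^{-1}P(|S_r|\le|a|r)\,u_{n-r}(a^+).$$
Here $u_{n-r}(a^+)\le C(n-r+1)^{-1/2}$. Each term with fixed $r$ is $o(n^{-1/2})$, because $S_r$ has no atoms. By (F3), the terms with $r>r_0$ sum to at most $C((r_0n)^{-1/2}+|a|)$. Letting $r_0\to\infty$ shows
$$\limsup_k\sqrt k\,P(\Delta)\le C|s|. \tag{A.7}$$

For (i), let $X_j=(aj-S_j)/\sqrt k$. We need the probability that $X$ reaches $m$ before becoming negative. By Lemma A.2(ii), it does so by step $n$ with probability $O(\sqrt{\eta/k})$. The Markov property and Donsker's theorem, applied uniformly in the starting point, then give
$$\sqrt k\,\Lambda(a,m\sqrt k)=\sqrt k\,E[\Psi(X_n);\tau_a>n]+O(\sqrt\eta)+o(1).$$
Here $\Psi(x)=(1-e^{-2sx})/(1-e^{-2sm})$ on $[0,m]$ is the Brownian exit probability, extended by constants outside this interval.

We have $\Psi(x)\le C|x|$, and $\sqrt kE[X_n^2;\Delta]\le C\sqrt\eta$ by Lemma A.2. So (A.7) and the Cauchy–Schwarz inequality allow us to replace $\tau_a$ by $\tau_0$, with limiting error $O(\eta^{1/4})$. By (F1), the resulting expression tends to
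$$\kappa_-(\pi\eta/2)^{-1/2}E\Psi(\sqrt\eta\,\mathcal R+s\eta).$$
As $\eta\to0$, this tends to $\kappa_-\Psi'(0+)=\kappa_-\ell(s,m)$. Monotonicity of $\Lambda$ and continuity of $\ell$ make the convergence locally uniform.

For (ii), apply the same argument to $Y$, with $\kappa_+$ in place of $\kappa_-$. The upper constraint can bind during the first $n$ steps only if $Y$ reaches the lower end of the support of $f$ before becoming negative. This again has probability $O(\sqrt{\eta/k})$. By the method of images, $\Psi$ is replaced, for small $x>0$, by
$$\int f(m)e^{-s(m-x)-s^2t/2}\sum_{j\in\mathbb Z}\big[\phi_t((4j+1)m-x)-\phi_t((4j+1)m+x)\big]dm,$$
where $t=1-\eta$ and $\phi_t$ is the $N(0,t)$ density. This function is $O(x)$, uniformly for small $\eta$. As $x,\eta\to0$, its ratio to $x$ tends to
$$2\int f(m)e^{-sm-s^2/2}\sum_{j\in\mathbb Z}(4j+1)m\,\phi((4j+1)m)\,dm=2\int f(m)\phi(s+m)g(m)\,dm.\qquad\square$$

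### Proof of Proposition 1

There is a finite $d$ such that, under $\delta=d/\sqrt n$, the event $\{n/4<\tilde k_n<3n/4\}$ has probability at least $1/2$ for all large $n$. Otherwise a diagonal sequence $d_n\to\infty$ would contradict the hypothesis. The likelihood ratio has second moment at most $e^{d^2}$ under $\delta=0$. By the Cauchy–Schwarz inequality, the event has probability at least $e^{-d^2}/4$ under $\delta=0$. The intervals $(n/4,3n/4)$ are disjoint along $n=4^i$, and summing over $i$ proves the claim. $\square$

### Proof of Theorem 2

*(i)* There are constants $L$ and $c_0>0$ such that, throughout the search range,
$$\max(c_0,\,1-L|j-k|/n)\le h(j/n)/h(k/n)\le1+L|j-k|/n. \tag{A.8}$$

For the upper bound, suppose $\hat k_n=k$ with a positive sign; the other sign is symmetric. Put $W=\max_{j\le k/\alpha}|S_j|$. Since $n\le k/\alpha$, every $j$ in the search range satisfies
$$S_j-S_k\le(2L+1)W|j-k|/k. \tag{A.9}$$
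For large $k$, the range contains $r=[(1-2\alpha)k/3]$ dates on at least one side of $k$. Fix a side. Let $W_1$ be the largest absolute partial sum of the $r$ errors on that side, read outward from $k$. Let $W_0$ be $\sqrt k$ plus the value of $W$ with these errors set to zero. Then $W\le W_0+2W_1$ and $EW_0\le C\sqrt k$, and $W_0$ is independent of these errors.

By Lemma A.2(i), (A.9) holds on this side together with $W_1\le W_0$ with probability at most $C/\sqrt k$. By Lemma A.2(ii), it holds together with $W_1>W_0$ and $x\sqrt k<W_1\le2x\sqrt k$ with probability at most $C/(x\sqrt k)$. Summing over dyadic $x\ge1$ gives $p_k\le C/\sqrt k$, and hence $EN_T\le C\sqrt T$.

For the lower bound, take $k=[(1-\alpha)n]$, $\eta=1/(20L+10)$, $r=[\eta n]$ and $a=(2L+1)\sqrt{\eta/r}$. Write $Y_i=S_k-S_{k-i}$. By Lemma A.3(ii), the event
$$\tfrac12\sqrt n\le Y_r\le\tfrac34\sqrt n,\qquad0\le Y_i-ai\le2(Y_r-ar)\quad(i\le r)$$
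has probability at least $c/\sqrt n$. Fix a small $\theta>0$. Given these $r$ errors, Donsker's theorem gives probability at least $c$ to the further conditions
$$|S_n|\le\theta\sqrt n,\quad|S_k-\sqrt n|\le\theta\sqrt n,\quad\max_{j\le k-r}|S_j|\le(\tfrac12+\theta)\sqrt n,\quad\max_{j\le k-2r}|S_j|\le\theta\sqrt n .$$
Under all these conditions, $|U_n(k)-\sqrt n|\le2\theta\sqrt n$, and:

- for $1\le i\le r$, $\ -(\tfrac12+3\theta)\sqrt n\le U_n(k-i)<(1-Li/n)U_n(k)$;
- for $r<i\le2r$, $\ |U_n(k-i)|\le(\tfrac12+2\theta)\sqrt n$;
- for $i>2r$, $\ |U_n(k-i)|\le2\theta\sqrt n$.

Since $2L\eta<1/10$, (A.8) shows that $\hat k_n=k$ when $\theta$ is small.

Choose one $n\in[\lambda T,T]$ for each attainable $k$. The number of these events that occur has mean at least $c\sqrt T$. Each event makes $k$ a running maximum time of $S$. By the renewal property and Lemma A.2(i), the number of such times up to $T$ has second moment at most $C(\sum_{j\le T}(j+1)^{-1/2})^2\le CT$. The Paley–Zygmund inequality completes (i).

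*(ii)* LS maximizes $|\bar U_n(j)|$, where $\bar U_n(j)=U_n(j)/\sqrt{j(n-j)/n}$. In $j$, this is a Gaussian Markov chain with unit variances and correlations $[j(n-j')/(j'(n-j))]^{1/2}$ for $j<j'$. Moreover, $\max_j|\bar U_n(j)|/\sqrt{2\log\log n}\to1$ in probability (Csörgő and Horváth 1997, Chapter 1). Fix a small $\epsilon>0$.

For the lower bound, $\bar U_n(n-1)$ is independent of the process $\bar U_{n-1}$, and
$$\bar U_n(j)=(1-r_j^2)^{1/2}\bar U_{n-1}(j)+r_j\bar U_n(n-1),\qquad0\le r_j\le(n-j)^{-1/2}.$$
Condition on $\bar U_n(n-1)^2\ge2(1+\epsilon)\log\log n$. Then $\hat k_n=n-1$ with probability tending to one. Indeed, the limit above handles $n-j\ge J$ for a large fixed $J$, and the finitely many other $\bar U_{n-1}(j)$ are $O_p(1)$. Thus $P(\hat k_n=n-1)\ge(\log n)^{-1-2\epsilon}$ for large $n$. Summing over $n$ gives the lower bound.

For the upper bound, we may ignore samples with $n\le T/\log^2T$. Let $b=[\log^3T]$, and divide time into blocks of length $b$. Since $h$ is strictly concave, a date reported with $n-k\ge b$ is a vertex of the convex hull of the points $(j,S_j)$ in its block. By (F4), the expected number of such dates is $O(Tb^{-1}\log b)$.

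Now fix $k$ and consider $k<n<k+b$. Put $x^2=2(1-\epsilon)\log\log T$. Along $j=J,J^2,\dots$, the conditional variances of $\bar U_n(j)$ are at least $1-1/J$. For large $J$ and $T$, this gives
$$P\big(\max_j|\bar U_n(j)|\le x\big)\le P\big(|N(0,1)|\le x(1-1/J)^{-1/2}\big)^{c\log T}\le\exp(-(\log T)^{\epsilon/2}).$$
The bound remains negligible when summed over the $b$ values of $n$. Outside these events, reporting $k$ requires
$$\max_{r<b}|S_{k+r}-S_k|/\sqrt r+\sqrt b\,|S_k|/k>x .$$
The second term exceeds one with probability at most $b/k$. Apply the Gaussian maximal inequality on geometric blocks of $r$ with ratio $1+\epsilon$. It shows that the first term exceeds $x-1$ with probability at most
$$C(\log b)\,e^{-(x-1)^2/(2+2\epsilon)}\le(\log T)^{-1+3\epsilon}.$$
Summing over $k$ proves the upper bound. $\square$

### Proof of Theorem 3

Let $B$ be a Brownian motion with covariance $\Xi$, and let $W(t)=B(t)+(t-\rho_0)^+E(z_1z_1')d$. Donsker's theorem and the law of large numbers give $\max\|\hat\beta_{i,n}-\beta\|=O_p(T^{-1/2})$ over the admissible sub-samples. They also give, in the uniform topology on $\{u\le t\le v,\ v-u\ge\lambda\}$,
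$$T^{-1/2}U_{[uT],[vT]}([tT])\Rightarrow\Gamma_{u,v}(t):=W(t)-W(u)-\frac{t-u}{v-u}(W(v)-W(u)).$$
The limit is continuous and vanishes at $t=u$ and $t=v$. By compactness, $\inf_{u,v}\max_t\|\Gamma_{u,v}(t)\|>0$ almost surely.

Hence, given $\epsilon>0$, there are $K$ and $\eta>0$ such that the following event $\mathcal G$ has probability at least $1-\epsilon$ for large $T$: in every admissible sub-sample, $\|\hat\beta_{i,n}-\beta\|\le K/\sqrt T$ and $\hat k_{i,n}$ is more than $\eta T$ from both ends.

*(i)* Put $\zeta_t=z_t\varepsilon_t$ and $\xi_t=|z_t|\|x_t\|$. On $\mathcal G$, each summand in (4) differs from $\zeta_t$ by at most $a\xi_t$, where $a=C/\sqrt T$. A date $k$ reported with a positive sign must satisfy
$$\sum_{t=k+1}^{k+j}(\zeta_t-a\xi_t)\le0,\qquad\sum_{t=k-j+1}^{k}(-\zeta_t-a\xi_t)\le0\qquad(j\le\eta T). \tag{A.10}$$
This condition does not involve the sub-sample. It is a local, discrete version of the contact condition of Abramson and Evans (2014). Its two halves are independent, so Lemma A.2(i) bounds its probability by $C/T$. The negative sign is symmetric. Thus $E[D_T;\mathcal G]\le C$.

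*(ii)* Divide $[0,T]$ into a bounded number of blocks of length at most $\eta T$, with $k_0$ as an endpoint. Within a block, $\|U_{i,n}(k)\|$ is a convex function of
$$G_k=\sum_{t\le k}(1,\ z_t\varepsilon_t,\ z_tx_t')\in\mathbb R^{1+q(p+1)}.$$
Subtracting a small multiple of $k$ preserves convexity and makes the earliest maximizer unique. On $\mathcal G$, every reported date therefore gives a vertex of the convex hull of the $G_k$ in its block. The upper bound follows from (F4).

For divergence, note that $\|\Gamma_{0,v}\|$ almost surely has a unique maximizer $t_v\in(0,v)$. Indeed, a continuous Gaussian process with nondegenerate increments on a $\sigma$-compact metric space has at most one maximizer (Kim and Pollard 1990, Lemma 2.6). This applies to $e'\Gamma_{0,v}(t)$ with $\|e\|=1$ and $0<t<v$. So any finite collection of the estimates $\hat k_{0,[vT]}/T$ converges jointly in law to the corresponding $t_v$. It suffices to prove $P(t_v=t_w)=0$ for fixed $v<w$.

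Let $\mathcal N$ be the convex cone of vectors $e$ such that
$$\limsup_{t\to t_v}e'(B(t)-B(t_v))/|t-t_v|<\infty .$$
It is determined by $B$ on $[0,v]$. If $t_w=t_v$, then $\Gamma_{0,w}(t_v)\in\mathcal N$, by the Cauchy–Schwarz inequality and because $\Gamma_{0,w}-B$ is Lipschitz. Given $B$ on $[0,v]$, this vector has a density. We thus need only show that $\mathcal N$ almost surely has Lebesgue measure zero. A convex cone of positive measure contains two linearly independent rational vectors. I exclude this by adapting the cone point argument of Evans (1985).

Fix linearly independent $e_1,e_2$ and constants $K,\eta>0$. Suppose some $t\in[2\eta,1]$ satisfies
$$e_l'(B(t')-B(t))\le K|t'-t|\qquad(l=1,2;\ |t'-t|\le2\eta).$$
After a linear change of coordinates, $(e_1'B,e_2'B)$ is a standard planar Brownian motion, and the negative quadrant is a wedge of angle $\theta<\pi$. Divide time into cells of length $\Delta$. With probability tending to one as $\Delta\to0$, all oscillations within cells are below $\Delta^{1/2-\epsilon}$. Consider the two independent paths that leave the cell of $t$ forward and backward. After a linear drift is subtracted, each stays for time $\eta$ in a translate of the wedge whose apex is at distance $O(\Delta^{1/2-\epsilon})$.

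The exit time from the wedge has all moments of order below $\pi/(2\theta)$ (Spitzer 1958). By scaling, each path has probability $O(\Delta^{(1/2-\epsilon)\gamma})$ of staying in it, for every $\gamma<\pi/\theta$. The Cameron–Martin formula and Hölder's inequality show that the drift does not alter this statement. Summing over cells gives $O(\Delta^{(1-2\epsilon)\gamma-1})$, which tends to zero for $\gamma>1$ and small $\epsilon$. A countable union over $e_1,e_2,K,\eta$ completes the proof. $\square$

### Proof of Theorem 4

The laws with and without the break are mutually contiguous, so we may take $d=0$. Write $S_k=\sqrt TB(k/T)$ for a standard Brownian motion $B$, and define $\Gamma$ as above with $W=B$. On the window $(u,u+b]$, the objective is proportional to
$$Q_{u,b}(\rho)=\omega(\rho)\,|\Gamma_{u,u+b}(u+\rho b)|\big/\sqrt{b\rho(1-\rho)} .$$
Lévy's theorem states that on any bounded interval, the largest absolute increment of $B$ over a lag $r$ is almost surely asymptotic to $\sqrt{2r\log(1/r)}$ as $r\to0$ (Csörgő and Révész 1981, Theorem 1.1.1). Let $c_\omega=\limsup_{\rho\downarrow0}\omega(\rho)^2\log(1/\rho)$.

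Suppose $c_\omega=0$. By Lévy's theorem, $Q_{u,b}(\rho)\to0$ as $\rho\to0$ or $1$, uniformly over windows with $b\ge\lambda$. Its maximum over $[1/4,3/4]$ has a positive infimum over these windows. So, with probability at least $1-\epsilon$ for a suitable $\eta$ and all large $T$, every estimate is more than $2\eta T$ from the ends of its window. As in (A.9), the local Lipschitz property then yields (A.10) or its mirror image, with $\zeta_t=\varepsilon_t$, $\xi_t=1$ and $a=C\max_j|S_j|/T$. Since $a=O_p(T^{-1/2})$, the proof of Theorem 3(i) gives $D_T=O_p(1)$.

Suppose $c_\omega\in(0,\infty]$. Fix $b$ with $\max(\lambda,1/2)<b<1$, and write $Q_u=Q_{u,b}$. By Lévy's theorem, almost surely, every open interval $\mathcal I\subset(0,1-b)$ satisfies
$$\limsup_{\rho\downarrow0}\ \sup_{u\in\mathcal I}Q_u(1-\rho)=\sqrt{2c_\omega}. \tag{A.11}$$
Choose distinct $u_1,\dots,u_J\in(0,1-b)$. Take $\eta$ so small that the $2J$ window ends are more than $5\eta$ apart. Call $u_l$ *quiet* if $\max_{\eta\le\rho\le1-\eta}Q_{u_l}(\rho)<\sqrt{2c_\omega}$.

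If $c_\omega=\infty$, every $u_l$ is quiet. If $c_\omega<\infty$, the law of the iterated logarithm shows that $Q_{u_l}$ is the absolute value of a centered Gaussian process that extends continuously to $[0,1]$. Its law does not depend on $u_l$, and it gives positive probability to every ball around zero. In both cases, each $u_l$ is quiet with probability at least some $p_0>0$ that does not depend on $J$ or $\eta$. Hence at least $p_0J/2$ of them are quiet with probability at least $p_0/2$.

For a quiet $u_l$, continuity and (A.11) provide $u$ within $\eta$ of $u_l$ and $\rho<\eta$ such that
$$Q_u(1-\rho)>\max_{\eta\le\rho'\le1-\eta}Q_u(\rho').$$
For large $T$, the corresponding sub-sample reports a date within $\eta T$ of one of its ends. These dates are distinct for different $l$. By Fatou's lemma, $\liminf_TP(D_T\ge p_0J/2)\ge p_0/2$. Since $J$ is arbitrary, $D_T$ is not bounded in probability. $\square$
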